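# The Price of Arbitrary Context Arrivals in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In best-arm identification with contextual information, the goal is the arm with the largest mean reward averaged over a target distribution of contexts. Kato and Ariu (2021) treated i.i.d. contexts and observed that the optimal allocation in one context depends on all the others. We ask what this dependence costs when contexts arrive in an arbitrary, unknown sequence.

For $K$ Gaussian arms and $m$ contexts, we show that a single allocation is within a factor $(1+\sqrt{\min\{K-1,m\}})/2$ of optimal for all context frequencies at once. We give a strategy that attains this factor against a clairvoyant who knows the sequence. Lower bounds built from block designs show that the factor is exactly optimal for infinitely many $(K,m)$ and optimal to leading order in general. We also show that asymptotic optimality for i.i.d. contexts forces an unbounded loss, already with three arms and two contexts. For Bernoulli rewards the worst-case factor is at least $K-1$.

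## 1 Introduction

This paper concerns fixed-confidence best-arm identification (BAI) in which a context is observed before each draw and arms are ranked by their marginalized mean rewards. For i.i.d. contexts, Kato and Ariu (2021) derived the characteristic time of this problem and proposed a Track-and-Stop strategy for it. They stress that the optimal allocations are "entangled": an arm should be drawn less in one context if it can be learned more cheaply in another.

Such a trade relies on knowing how often the other context will appear. In a trial whose sites recruit at changing speeds, this is not known. We therefore ask: **how much is lost if each context must be allocated without knowing how often the others will arrive?** Uniform sampling loses at most a factor $K$. We show that the sharp factor is about $\sqrt K/2$, and smaller still when there are few contexts.

The setting is as follows. There are $K\ge2$ arms, a set $\mathcal X$ of $m$ contexts, and a known target distribution $\zeta$ with all $\zeta_x>0$. In round $t$ the agent observes $x_t\in\mathcal X$, chooses $A_t\in[K]$, possibly at random, and receives an independent reward with mean $\mu_{A_t,x_t}$. Outside Section 6, rewards are Gaussian with known variances $\sigma_{a,x}^2>0$.

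An instance $\nu=(\mu_{a,x})$ has marginalized means $\mu_a=\sum_x\zeta_x\mu_{a,x}$. We evaluate strategies on instances with a unique best arm, which we label $1$, and put $\Delta_a=\mu_1-\mu_a$.

The sequence $\mathbf x=(x_t)$ is fixed and unknown to the agent. We assume only that it is *recurrent*, meaning that every context appears infinitely often. Let $N_x(t)$ count the appearances of $x$ up to round $t$, and $N_{a,x}(t)$ the draws of arm $a$ among them. For each $\delta$, a strategy specifies a sampling rule, a stopping time $\tau=\tau_\delta$ and a decision $\hat a_\tau$. Throughout,
$$L=\log(1/\delta),\qquad r=\min\{K-1,m\}.$$

**Definition 1.1.** A strategy is *$\delta$-PAC* if, for every $\delta$, instance and recurrent sequence, it stops with a suboptimal arm with probability at most $\delta$, and it stops almost surely when the best arm is unique.

Let $\mathrm{Alt}(\nu)$ be the set of instances in which some arm beats arm $1$. Let $\mathrm{kl}_{a,x}$ be the KL divergence, in terms of means, of the reward family of $(a,x)$. Let $\mathcal W$ be the set of allocations $w=(w_{a,x})$ with positive entries and $\sum_aw_{a,x}=1$ for each $x$. Define
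$$G(\mathbf n)=\inf_{\lambda\in\mathrm{Alt}(\nu)}\sum_{a,x}n_{a,x}\,\mathrm{kl}_{a,x}(\mu_{a,x},\lambda_{a,x}),\qquad \Gamma(N)=\sup_{w\in\mathcal W}G(Nw),\tag{1}$$
where $Nw=(N_xw_{a,x})$. Both functions are nondecreasing and homogeneous of degree one.

We call $G_t=G((N_{a,x}(t)))$ the *evidence* collected by round $t$. The quantity $\Gamma_t=\Gamma((N_x(t)))$ is the most evidence that the same contexts could have provided. The characteristic time of Kato and Ariu is $T^\star(\nu)=1/\Gamma(\zeta)$.

**Definition 1.2.** A $\delta$-PAC strategy is *$c$-competitive* on $\nu$ if, for every recurrent sequence and every $c'>c$,
$$\mathbb P_\nu(\Gamma_\tau>c'L)\to0\quad\text{as }\delta\to0 .$$
Let $C(K,m)$ be the infimum of all $c$ such that, for every $\zeta$ and $(\sigma_{a,x})$, some strategy is $c$-competitive on all Gaussian instances.

By homogeneity, $c$ is the factor by which traffic must be multiplied to keep pace with a clairvoyant. If the empirical context frequencies converge to $\zeta$, the definition says that $\tau\le(c+o(1))T^\star(\nu)L$ in probability. We compare evidence rather than stopping times because a sequence can withhold a needed context for arbitrarily long.

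**Main results.** First, we prove that
$$C(K,m)\le\frac{1+\sqrt r}{2}.$$
The bound is attained by tracking one allocation that does not depend on the arrival frequencies (Theorems 3.4 and 4.2).

Second, equality holds whenever $r$ is a perfect square and $\max\{K-1,m\}$ is large enough. For example, $C(5,6)=C(7,4)=3/2$. In general $C(K,m)=(\frac12+o(1))\sqrt r$ (Corollary 5.2).

Third, a strategy that attains $T^\star(\nu)$ for i.i.d. contexts cannot have a bounded competitive ratio, even with three arms and two contexts (Theorem 5.3).

Finally, the allocation bound extends to exponential families with small gaps. It fails for large gaps: Bernoulli instances with $O(\log K)$ contexts force a factor $K-1$ (Section 6).

**Organization.** Section 2 justifies the benchmark $\Gamma_t$. Section 3 constructs the allocation, and Section 4 turns it into a strategy. Section 5 gives the lower bounds. Section 6 treats other reward distributions. The longer proofs are in the appendices.

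**Related work.** Our benchmark, tracking rule and stopping statistic descend from Garivier and Kaufmann (2016) and Kato and Ariu (2021). Russac et al. (2021) let the arrival distribution differ from the target weights, with arrivals that are i.i.d. or chosen by the learner. For two Gaussian arms they show that the Neyman allocation within each context is optimal for every arrival distribution, which is the case $K=2$ of Proposition 3.2. Dang et al. (2026) use a similar invariance for two treatments. Cho and Kallus (2026) use covariates under asymptotic error control, and Cheshire and Clémençon (2026) study i.i.d. contexts from a biased source.

The closest model is that of Qin and Russo (2022), from whom we take the combination of a known target and an arbitrary context sequence. They assume a common noise variance, use a sampling rule that ignores the current context, and bound its Bayesian regret through an "attainable precision". In our problem a common variance removes the entanglement entirely (Section 3.1).

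Zierahn et al. (2026) allow adversarial shifts common to all arms. Abbasi-Yadkori et al. (2018) prove a conflict between stochastic optimality and robustness for adversarial *rewards* under a fixed budget. Zhao (2023) gives a competitive analysis of the Neyman allocation in which the variances, rather than the arrivals, are unknown.

Our criterion for allocations is a standardized maximin efficiency in the sense of Dette (1997). The idea behind our lower bound comes from online load balancing with departing tasks, where the ratio for $n$ machines has order $\sqrt n$ (Azar et al., 1994, 1997). Here a context "departs" when it becomes very frequent. For linear loads, rules that split each task independently of the others have ratio $(n+1)/2$ (Christodoulou et al., 2010). We know of no earlier sharp ratio for our problem beyond the cases where it equals one.

## 2 The Clairvoyant Benchmark

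In this section, we show that a strategy that knows the sequence stops, at best, when $\Gamma_t\approx L$. We first record a high-probability form of the usual change of measure.

**Lemma 2.1.** *Let the rewards be Gaussian or Bernoulli. Let $\lambda\in\mathrm{Alt}(\nu)$ have finite divergences from $\nu$, and put $D_t=\sum_{a,x}N_{a,x}(t)\,\mathrm{kl}_{a,x}(\mu_{a,x},\lambda_{a,x})$. For every $\delta$-PAC strategy and $\epsilon\in(0,1)$, we have $\mathbb P_\nu(D_\tau\le(1-\epsilon)L)\to0$ as $\delta\to0$, uniformly over recurrent sequences.*

**Theorem 2.2.** *Let the rewards be Gaussian.*

*(a) For every $\delta$-PAC strategy and $\epsilon\in(0,1)$, we have $\mathbb P_\nu(G_\tau\le(1-\epsilon)L)\to0$, uniformly over recurrent sequences. The same then holds for $\Gamma_\tau\ge G_\tau$.*

*(b) For every recurrent $\mathbf x$ and $c>1$, some $\delta$-PAC strategy satisfies $\limsup_{\delta\to0}\Gamma_\tau/L\le c$ almost surely on $\mathbf x$, for every $\nu$.*

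Lemma 2.1 and part (a) are proved in Appendix A. Part (b) is proved in Appendix B.3.

## 3 Universal Allocations

In this section, we study the worst-case loss of a fixed allocation,
$$\rho(w)=\sup_{N\in(0,\infty)^{\mathcal X}}\frac{\Gamma(N)}{G(Nw)},\qquad \rho^\star(\nu)=\inf_{w\in\mathcal W}\rho(w).$$
Monotonicity and homogeneity give $\rho\le K$ for the uniform allocation, in any reward model.

### 3.1 Simplification of the Benchmark

The infimum in (1) can be restricted to lowering arm $1$ by amounts $\xi_{1,x}\ge0$ and raising one arm $a\neq1$ by amounts $\xi_{a,x}\ge0$, subject to
$$\sum_x\zeta_x(\xi_{1,x}+\xi_{a,x})=\Delta_a.\tag{2}$$
Put $s_{a,x}=\sqrt2\,\zeta_x\sigma_{a,x}$. The Cauchy–Schwarz inequality gives
$$\frac1{G(\mathbf n)}=\max_{a\ne1}\frac1{\Delta_a^2}\sum_x\Big(\frac{s_{1,x}^2}{n_{1,x}}+\frac{s_{a,x}^2}{n_{a,x}}\Big).\tag{3}$$
For $a\ne1$ and $y\in[0,\infty)^{\mathcal X}$, define
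$$\ell_{a,x}(w)=\frac1{\Delta_a^2}\Big(\frac{s_{1,x}^2}{w_{1,x}}+\frac{s_{a,x}^2}{w_{a,x}}\Big),\quad H(w,y)=\max_{a\ne1}\sum_xy_x\ell_{a,x}(w),\quad H(y)=\inf_{w\in\mathcal W}H(w,y).$$
With $y_x=1/N_x$, we have $G(Nw)=1/H(w,y)$ and $\Gamma(N)=1/H(y)$. For $u=(u_a)_{a\ne1}\ge0$, define
$$F_x(u)=s_{1,x}\Big(\sum_{a\ne1}\frac{u_a^2}{\Delta_a^2}\Big)^{1/2}+\sum_{a\ne1}\frac{s_{a,x}u_a}{\Delta_a}.$$
We write $\|\cdot\|$ for the Euclidean and operator norms, and $e_x,e_a$ for coordinate vectors.

**Lemma 3.1.**

*(a) $\inf_w\sum_{a\ne1}u_a^2\ell_{a,x}(w)=F_x(u)^2$.*

*(b) $H(y)=\max_{u\ge0,\,\|u\|=1}\sum_xy_xF_x(u)^2$.*

*(c) For every $u^0\ge0$ there is a vector $v\ge0$ with $\langle v,u\rangle\le F_x(u)$ for all $u\ge0$ and with equality at $u^0$. We say that $v$ supports $F_x$ at $u^0$.*

*Proof.* Part (a) is the identity $\inf\sum_ac_a/w_a=(\sum_a\sqrt{c_a})^2$ over the open simplex.

For (b), write the maximum over $a$ as a maximum over probability vectors $(u_a^2)$. The objective is linear in this vector and convex in $w$, and the simplex is compact. By the minimax theorem (Sion, 1958) we may exchange the maximum and the infimum. Then apply (a) to each context.

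For (c), take $v=\nabla F_x(u^0)$ if $u^0\ne0$ and $v=0$ otherwise. This works because $F_x$ is convex, homogeneous and nondecreasing. ∎

Thus $H$ is continuous, convex and homogeneous, and $H(y)\ge y_xH(e_x)$ with $H(e_x)>0$. The set $\mathcal Y=\{y\ge0:H(y)\le1\}$ is therefore compact and convex, and
$$\rho(w)=\max_{y\in\mathcal Y}H(w,y).\tag{4}$$
In particular, $\rho$ is convex and continuous, and it diverges at the boundary of $\mathcal W$. Its minimizers form a nonempty compact convex set.

A natural first attempt is to optimize each context as if it were the only scarce one, using the true gaps. The resulting $w$ makes $\ell_{a,x}(w)$ equal for all $a\ne1$, since otherwise mass could be moved from a slack arm to arm $1$. Hence $H(w,y)=\sum_xy_xH(e_x)$.

If $\sigma_{a,x}$ is a product of an arm factor and a context factor, the $F_x$ are proportional, $H$ is linear, and this rule has $\rho=1$. In general it can lose a factor $r$. To see this, match $m=K-1$ suboptimal arms with the $m$ contexts. Take unit gaps, $s_{a,x}=1$ on matched pairs, and all other $s_{a,x}\to0$. Then $H(w,\mathbf 1)\to m$, while $H(\mathbf 1)\to1$.

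### 3.2 A Closed-Form Allocation

**Proposition 3.2.** *Let $\gamma=(\sum_{a\ne1}\Delta_a^{-2})^{1/2}$. In each context take $w_{1,x}\propto\gamma\sigma_{1,x}$ and $w_{a,x}\propto\sigma_{a,x}/\Delta_a$ for $a\neq1$. Then $\rho(w)\le(1+\sqrt{K-1})/2$.*

*Proof.* Let $v_x=\nabla F_x(\mathbf 1)$, so that $v_{a,x}=s_{1,x}/(\gamma\Delta_a^2)+s_{a,x}/\Delta_a$. The allocation is $w_{1,x}=\gamma s_{1,x}/F_x(\mathbf 1)$ and $w_{a,x}=s_{a,x}/(\Delta_aF_x(\mathbf 1))$. Substituting gives $\ell_{a,x}(w)=v_{a,x}\langle v_x,\mathbf 1\rangle$.

Fix $y\in\mathcal Y$ and put $Q=\sum_xy_xv_xv_x^\top$. This matrix has nonnegative entries, so it has a nonnegative top eigenvector. Lemma 3.1(b,c) then gives $0\preceq Q\preceq I$. Hence
$$\sum_xy_x\ell_{a,x}(w)=e_a^\top Q\mathbf 1=\tfrac12+e_a^\top(Q-\tfrac12I)\mathbf 1\le\tfrac12+\tfrac12\sqrt{K-1}.\qquad∎$$

### 3.3 The General Bound

The number of suboptimal arms can be replaced by the number of contexts, with the same constant. This follows from a matrix inequality. We write $\circ$ for the entrywise product and $B_a$ for row $a$ of $B$.

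**Lemma 3.3.** *Let $V$ and $B$ be nonnegative $k\times m$ matrices with $\|V\operatorname{diag}(B_a)\|\le1$ for every $a$. Then*
$$\|V\circ B\|^2\le\frac{1+\sqrt{\min\{k,m\}}}2 .$$

*Proof.* Put $M=V\circ B$, $Q=MM^\top$ and $P_{ab}=\sum_xV_{ax}V_{bx}B_{ax}^2$. The vector $(P_{ab})_b$ equals $V\operatorname{diag}(B_a)M_a^\top$, so
$$\sum_bP_{ab}^2\le\|M_a\|^2=Q_{aa}.$$
The Cauchy–Schwarz inequality with weights $V_{ax}V_{bx}$ gives
$$Q_{ab}^2=\Big(\sum_xV_{ax}V_{bx}B_{ax}B_{bx}\Big)^2\le P_{ab}P_{ba}\le\tfrac12(P_{ab}^2+P_{ba}^2).$$
Summing over $a$ and $b$ yields $\operatorname{tr}Q^2\le\operatorname{tr}Q$.

The rank of $Q$ is at most $n=\min\{k,m\}$. Its $n$ largest eigenvalues $q_1\ge\dots\ge q_n$ therefore satisfy $\sum_i(q_i-\frac12)^2\le n/4$. So $\|M\|^2=q_1\le(1+\sqrt n)/2$. ∎

**Theorem 3.4.** *Every Gaussian instance satisfies $\rho^\star(\nu)\le(1+\sqrt r)/2$.*

*Proof.* Let $\mathcal Z$ be the set of arrays $z_{a,x}=\pi_ay^a_x$, where $\pi$ is a probability vector on the suboptimal arms and each $y^a$ lies in $\mathcal Y$. Since $\mathcal Y$ is compact and convex, so is $\mathcal Z$. By (4), $\rho(w)=\max_{z\in\mathcal Z}\sum_{a,x}z_{a,x}\ell_{a,x}(w)$. The minimax theorem and Lemma 3.1(a) give
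$$\rho^\star(\nu)=\max_{z\in\mathcal Z}\sum_xF_x\big((\sqrt{z_{a,x}})_a\big)^2 .$$

Fix a maximizer $z=(\pi_ay_x^a)$ and put $B_{ax}=\sqrt{y^a_x}$. Let $V$ be the matrix whose column $v_x$ supports $F_x$ at $(\sqrt{z_{a,x}})_a$. For each $a$,
$$\|V\operatorname{diag}(B_a)\|^2=\max_{u\ge0,\,\|u\|=1}\sum_xy^a_x\langle v_x,u\rangle^2\le H(y^a)\le1 .$$
By the choice of $V$,
$$\rho^\star(\nu)=\sum_x\Big(\sum_a\sqrt{\pi_a}\,V_{ax}B_{ax}\Big)^2\le\|V\circ B\|^2 .$$
Lemma 3.3 completes the proof. ∎

## 4 Universal Track-and-Stop Algorithm

In this section, we give a strategy that is $\rho^\star(\nu)$-competitive on every instance. We call it Universal Track-and-Stop (UTS).

Arbitrary arrivals create two difficulties. First, different contexts may be served at very different times, so the tracked allocation should converge to a point and not only to a set. Second, the count of a frequent context may be enormous compared with the evidence, so the threshold must not grow with that count.

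Let $\underline N(t)=\min_xN_x(t)$, and let $\bar R_{a,x}(i)$ be the mean of the first $i$ rewards of the pair $(a,x)$. We cap the counts at $\tilde N_{a,x}(t)=\min\{N_{a,x}(t),\underline N(t)^2\}$ and put
$$\hat\mu_a(t)=\sum_x\zeta_x\bar R_{a,x}(\tilde N_{a,x}(t)),\qquad S_a(t)=\sum_x\frac{s_{a,x}^2}{\tilde N_{a,x}(t)},\qquad\hat a_t\in\arg\max_a\hat\mu_a(t).$$

### 4.1 Sampling Rule

Let $\hat\rho_t$ be the function $\rho$ computed from the estimated best arm and gaps. Let $\Psi(w)=\sum_{a,x}1/w_{a,x}$. After round $t$, UTS solves the strictly convex program
$$w(t)=\arg\min_{w\in\mathcal W}\ \hat\rho_t(w)+\underline N(t)^{-1/4}\Psi(w).\tag{5}$$
If some count is zero or the estimated best arm is not unique, $w(t)$ is uniform. The barrier $\Psi$ both forces exploration and selects one minimizer of $\rho$.

Put $W_{a,x}(t)=\sum_{i\le t:\,x_i=x}w_{a,x}(i-1)$. In round $t$, UTS draws
$$A_t\in\arg\max_a\ W_{a,x_t}(t)-N_{a,x_t}(t-1).\tag{6}$$
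The differences in (6) sum to one, so the chosen arm has a positive difference. By induction, $N_{a,x}(t)\le W_{a,x}(t)+1$. Since $N_{a,x}(t)$ and $W_{a,x}(t)$ have the same sum over $a$,
$$|N_{a,x}(t)-W_{a,x}(t)|\le K.\tag{7}$$

### 4.2 Threshold in the Stopping Rule

Once all counts are positive, UTS stops and returns $\hat a_t$ as soon as
$$Z(t):=\min_{b\ne\hat a_t}\frac{(\hat\mu_{\hat a_t}(t)-\hat\mu_b(t))^2}{S_{\hat a_t}(t)+S_b(t)}>\beta(\underline N(t),\delta),\qquad\beta(n,\delta)=\log\frac{2Kn^{4m+2}}\delta .\tag{8}$$
For the analysis, the rewards of each pair $(a,x)$ are drawn in advance and revealed in order.

**Lemma 4.1.** *(a) Under any sampling rule, (8) stops with a suboptimal arm with probability at most $\delta$.*

*(b) Almost surely, as $i=\min_{a,x}N_{a,x}(t)\to\infty$, we have $\hat\mu_a(t)=\mu_a+O(i^{-2/5})$ and $Z(t)=(1+o(1))G_t$, uniformly over sampling rules.*

The proof is in Appendix B.1.

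### 4.3 Sample Complexity Analysis

**Theorem 4.2.** *UTS is $\delta$-PAC. For every Gaussian instance and every recurrent sequence, almost surely,*
$$\limsup_{\delta\to0}\frac{\Gamma_\tau}{\log(1/\delta)}\le\rho^\star(\nu)\le\frac{1+\sqrt r}2 .$$

The proof is in Appendix B.2.

## 5 Lower Bounds for Online Strategies

In this section, we show that adapting to the observed arrivals cannot improve the worst case. The bounds cover randomized strategies, sampling rules that depend on $\delta$, and strategies tailored to the instance. The proofs are in Appendix C.

### 5.1 Lower Bounds from Block Designs

A *design* on $g$ points with block size $j$, where $2\le j<g$, is a family of $j$-element subsets, called blocks, such that all pairs of points lie in the same positive number of blocks. Define
$$\phi(g,j)=\frac{j(g-1)}{g-1+(j-1)^2}=\frac{g-1}{2(\sqrt g-1)+(j-\sqrt g)^2/j}.$$
Over real $j$, the maximum is $\phi(g,\sqrt g)=(1+\sqrt g)/2$.

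**Theorem 5.1.** *Suppose that a design with $g$ points, $g'$ blocks and block size $j$ exists, with $g\le r$ and $g'\le\max\{K-1,m\}$. For every $c<\phi(g,j)$, there is a Gaussian instance with $K$ arms and $m$ contexts on which no $\delta$-PAC strategy is $c$-competitive.*

The smallest case shows the mechanism. Take four suboptimal arms with unit gaps, and one context for each pair of them. In that context the two arms have $s_{a,x}=1$, and all other arms are nearly noiseless.

Present each context $n$ times. Whatever the agent does, some arm $a$ has $\sum_x1/N_{a,x}\ge6/n$ over its three contexts. Now let the other three contexts arrive in bulk. A clairvoyant would have given arm $a$ three quarters of each of its contexts, making the right side of (3) about $4/n$. The loss is $3/2$.

**Corollary 5.2.** *(a) Let $r=j^2$ for an integer $j\ge2$. Then $C(K,m)=(1+\sqrt r)/2$ if $\max\{K-1,m\}\ge\binom rj$. When $j$ is a prime power, $\max\{K-1,m\}\ge j^2+j$ suffices.*

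*(b) $C(K,m)=(\frac12+o(1))\sqrt r$ as $r\to\infty$, with no condition on the larger parameter.*

*Proof.* The upper bounds follow from Theorem 4.2. For (a), use all $j$-subsets of $r$ points, or the $j^2+j$ lines of the affine plane of order $j$. For (b), use the affine plane for the largest prime $j$ with $j^2+j\le r$. The prime number theorem gives $j\sim\sqrt r$. ∎

### 5.2 The Cost of Optimality for I.I.D. Contexts

Call a strategy *i.i.d.-optimal* on $\nu$ if $\limsup_{\delta\to0}\mathbb E_\nu[\tau]/L\le T^\star(\nu)$ when the contexts are i.i.d. from $\zeta$. This is the optimality criterion of Kato and Ariu (2021). One might hope to keep it and switch to a safe allocation once the arrivals look unusual. The next theorem rules this out.

**Theorem 5.3.** *For every $c<\infty$, there is a Gaussian instance with three arms and two contexts on which no $\delta$-PAC strategy is both i.i.d.-optimal and $c$-competitive.*

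On the same instances, UTS has ratio at most $(1+\sqrt2)/2<1.21$.

The conflict concerns exact optimality. Give weight $1-\eta$ to an i.i.d.-optimal allocation and weight $\eta$ to a minimizer of $\rho$. The mixture loses at most a factor $1/(1-\eta)$ at $\zeta$, and at most $\rho^\star(\nu)/\eta$ anywhere.

## 6 Exponential Families and Bernoulli Bandits

The square-root bound persists in other families when the gaps are small.

**Corollary 6.1.** *Let the rewards belong to a one-parameter exponential family with variance function $\mathsf v$. Suppose that each interval $I_{a,x}=[\mu_{a,x}-\Delta_{\max}/\zeta_x,\ \mu_{a,x}+\Delta_{\max}/\zeta_x]$ lies in the interior of the range of means, and that $\max_{I_{a,x}}\mathsf v\le\kappa\min_{I_{a,x}}\mathsf v$. Then $\rho^\star(\nu)\le\kappa(1+\sqrt r)/2$.*

*Proof.* Shifts satisfying (2) stay in these intervals. Put $\sigma_{a,x}^2=\max_{I_{a,x}}\mathsf v$. On $I_{a,x}$, the divergence $\mathrm{kl}(\mu,\lambda)=\int_\mu^\lambda(u-\mu)/\mathsf v(u)\,du$ is between $1$ and $\kappa$ times $(\lambda-\mu)^2/(2\sigma_{a,x}^2)$. So $G$ is between $1$ and $\kappa$ times its Gaussian counterpart, and Theorem 3.4 applies. ∎

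With large gaps, bounded rewards behave differently. Frequent contexts can rule out an arm altogether, whatever its rewards in the scarce contexts.

**Theorem 6.2.** *Let $K\ge3$ and $\binom{2j}j\ge K-1$. In the Bernoulli model with means in $[0,1]$, there is an instance with $K$ arms and $2j+2$ contexts on which no $\delta$-PAC strategy is $c$-competitive for any $c<K-1$.*

The proof is in Appendix C.4. Since the uniform allocation has $\rho\le K$, it is nearly the best possible allocation in the worst case for Bernoulli rewards.

## 7 Conclusion

We have quantified the entanglement of optimal allocations in contextual BAI. For Gaussian rewards, not knowing the arrivals costs at most a factor $(1+\sqrt{\min\{K-1,m\}})/2$. Block designs attain this factor, and insisting on i.i.d. optimality makes the cost unbounded.

Our guarantees are asymptotic in $\delta$ for each fixed sequence. They hold almost surely or in probability, and we make no claim in expectation. Outside the Gaussian model, our upper bounds concern allocations rather than complete strategies. The exact value of $C(K,m)$ for $r\ge2$ outside the cases of Corollary 5.2(a) remains open, as does the best online ratio on each individual instance.

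## References

- Abbasi-Yadkori, Y., Bartlett, P., Gabillon, V., Malek, A., and Valko, M. (2018). Best of both worlds: Stochastic & adversarial best-arm identification. *COLT*.
- Azar, Y., Broder, A., and Karlin, A. (1994). On-line load balancing. *Theoretical Computer Science*, 130.
- Azar, Y., Kalyanasundaram, B., Plotkin, S., Pruhs, K., and Waarts, O. (1997). On-line load balancing of temporary tasks. *Journal of Algorithms*, 22.
- Cheshire, J. and Clémençon, S. (2026). Best arm identification with biased contexts. arXiv:2612.18944.
- Cho, B. and Kallus, N. (2026). Exploration in the limit. arXiv:2601.00084.
- Christodoulou, G., Koutsoupias, E., and Kovács, A. (2010). Mechanism design for fractional scheduling on unrelated machines. *ACM Transactions on Algorithms*, 6.
- Dang, H., Pham, L., and Nguyen, M. (2026). Target-weighted Neyman allocation. arXiv:2608.06512.
- Dette, H. (1997). Designing experiments with respect to "standardized" optimality criteria. *JRSS B*, 59.
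- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Kato, M. and Ariu, K. (2021). The role of contextual information in best arm identification. arXiv:2106.14077.
- Qin, C. and Russo, D. (2022). Adaptive experimentation in the presence of exogenous nonstationary variation. arXiv:2202.09036.
- Russac, Y., Katsimerou, C., Bohle, D., Cappé, O., Garivier, A., and Koolen, W. (2021). A/B/n testing with control in the presence of subpopulations. *NeurIPS*.
- Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*, 8.
- Zhao, J. (2023). Adaptive Neyman allocation. arXiv:2309.08808.
- Zierahn, L., Koolen, W., Agrawal, S., Katsimerou, C., and van der Hoeven, D. (2026). Best arm identification for bandits with shifting means. arXiv:2610.10488.

## Appendix A. Proofs of the Lower Bounds in Section 2

### A.1 Proof of Lemma 2.1

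Let $\Lambda_t$ be the log-likelihood ratio of $\nu$ to $\lambda$ after $t$ rounds. Arm $1$ is suboptimal under $\lambda$, so
$$\mathbb P_\nu\big(\hat a_\tau=1,\ \Lambda_\tau\le(1-\tfrac\epsilon2)L\big)\le e^{(1-\epsilon/2)L}\,\mathbb P_\lambda(\tau<\infty,\ \hat a_\tau=1)\le\delta^{\epsilon/2}.$$

Given the past and $A_t$, the increment of $\Lambda_t-D_t$ is centered. Its variance is at most $C_0(D_t-D_{t-1})$ for a constant $C_0=C_0(\nu,\lambda)$. Indeed, there are finitely many pairs $(a,x)$, each with finite variance, and a pair with zero divergence contributes a zero increment.

Let $M_t$ be the sum of these increments over the rounds $i\le t\wedge\tau$ with $D_i\le L$. Since $D_i$ is known once $A_i$ is chosen, $M$ is a martingale with $\mathbb E M_t^2\le C_0L$. Doob's inequality gives
$$\mathbb P_\nu(\sup_tM_t>\epsilon L/2)\le\frac{4C_0}{\epsilon^2L}.$$
On the event $\{D_\tau\le(1-\epsilon)L\}$ we have $\Lambda_\tau=D_\tau+M_\tau$. This event therefore has probability at most $\delta+\delta^{\epsilon/2}+4C_0/(\epsilon^2L)$. ∎

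### A.2 Proof of Theorem 2.2(a)

Choose $\eta>0$ with $(1+\eta)^2(1-\epsilon)\le1-\eta$. For any counts $\mathbf n$, let the arm $a$ and shifts $\xi$ satisfying (2) attain $G(\mathbf n)$. Round each entry of $(1+\eta)\xi$ down to a multiple of $\eta\Delta_{\min}/3$.

The left side of (2) is then at least $(1+\eta)\Delta_a-2\eta\Delta_{\min}/3>\Delta_a$. So the rounded shifts define an alternative, and its cost in (1) is at most $(1+\eta)^2G(\mathbf n)$. Shifts satisfying (2) are bounded, so only finitely many alternatives arise as $\mathbf n$ varies.

If $G_\tau\le(1-\epsilon)L$, one of these alternatives has $D_\tau\le(1-\eta)L$. Lemma 2.1 and a union bound finish the proof. ∎

## Appendix B. Proofs of the Upper Bounds

We use three consequences of Section 3.1. With $\underline N=\min_xN_x$,
$$\underline N\,\Gamma(\mathbf 1)\le\Gamma(N)\le\frac{\underline N}{\min_xH(e_x)},\qquad\Gamma_t\le\Big(1+\frac1{\underline N(t-1)}\Big)\Gamma_{t-1}.\tag{9}$$
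Also, by (3), changing each gap by a factor of at most $1+\eta$ changes $G$ and $\Gamma$ by a factor of at most $(1+\eta)^2$, uniformly in their arguments.

### B.1 Proof of Lemma 4.1

(a) Fix an optimal arm $a$. Suppose that the rule returns a suboptimal arm $b$ when $\underline N(t)=n$. Then some integers $i_{c,x}\in\{1,\dots,n^2\}$, indexed by $c\in\{a,b\}$ and $x\in\mathcal X$, satisfy
$$\sum_x\zeta_x\big(\bar R_{b,x}(i_{b,x})-\bar R_{a,x}(i_{a,x})\big)>\Big(\beta(n,\delta)\sum_{c,x}\frac{s_{c,x}^2}{i_{c,x}}\Big)^{1/2}.$$
For fixed integers, the left side is Gaussian with negative mean and variance $\frac12\sum_{c,x}s_{c,x}^2/i_{c,x}$. The inequality thus has probability at most $e^{-\beta(n,\delta)}$. A union bound over $b$, $n$ and the integers gives
$$K\sum_{n\ge1}n^{4m}e^{-\beta(n,\delta)}=\frac{\pi^2}{12}\delta<\delta .$$

(b) By the law of the iterated logarithm, almost surely $\bar R_{a,x}(n)-\mu_{a,x}=O(n^{-2/5})$ for all $(a,x)$. This event does not involve the sampling rule. All capped counts are at least $i$, which gives the first claim.

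The sum $\sum_xs_{a,x}^2/N_{a,x}(t)$ is at least $\min_xs_{a,x}^2/\underline N(t)$, and capping increases it by $O(\underline N(t)^{-2})$. The second claim now follows from (3). ∎

### B.2 Proof of Theorem 4.2

The sampling rule does not depend on $\delta$, so we let it run forever. We work on the event of Lemma 4.1(b). Put $\epsilon_t=\underline N(t)^{-1/4}$, which tends to zero by recurrence.

*Exploration.* Comparing $w(t)$ with the uniform allocation in (5) gives $\epsilon_t\Psi(w(t))\le K+\epsilon_tK^2m$. Once $\underline N(t)\ge1$, every allocation used up to round $t$ therefore has entries at least $\epsilon_t/(2K^2m)$. By (7),
$$N_{a,x}(t)\ge\frac{\underline N(t)^{3/4}}{2K^2m}-K .$$
Lemma 4.1(b) shows that $\hat a_t=1$ eventually and that the gap estimates have error $O(\underline N(t)^{-3/10})$. Hence
$$\eta_t:=\sup_{w\in\mathcal W}\Big|\frac{\hat\rho_t(w)}{\rho(w)}-1\Big|=O(\underline N(t)^{-3/10})=o(\epsilon_t).$$

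*Convergence.* Let $w^\circ$ be the unique minimizer of $\Psi$ among the minimizers of $\rho$. By (5), for large $t$,
$$(1-\eta_t)\rho(w(t))+\epsilon_t\Psi(w(t))\le(1+\eta_t)\rho^\star+\epsilon_t\Psi(w^\circ).$$
Since $\rho(w(t))\ge\rho^\star$, this gives both $\rho(w(t))\to\rho^\star$ and $\Psi(w(t))\le\Psi(w^\circ)+o(1)$. Thus $w(t)$ stays in a compact subset of $\mathcal W$, and its only limit point is $w^\circ$. By (7) and recurrence, $N_{a,x}(t)/N_x(t)\to w^\circ_{a,x}$.

*Stopping.* It follows that $Z(t)=(1+o(1))G_t\ge(1-o(1))\Gamma_t/\rho^\star$. By (9), $\beta(\underline N(t),\delta)=L+o(\Gamma_t)$, where the error term does not depend on $\delta$. So $\tau$ is finite, and UTS is $\delta$-PAC by Lemma 4.1(a).

As $\delta\to0$ we have $\tau\to\infty$. Since (8) fails in round $\tau-1$, we get $(1-o(1))\Gamma_{\tau-1}\le\rho^\star L$. The second inequality in (9) completes the proof. ∎

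### B.3 Proof of Theorem 2.2(b)

Choose $\eta\in(0,1)$ with $(1+\eta)^5/(1-\eta)\le c$. We use the rules (6) and (8), and we only track allocations with all entries at least $\eta/K$. By (7), every pair has at least $i_t=\lfloor\eta\underline N(t)/K-K\rfloor$ draws by round $t$. Lemma 4.1 then shows that $Z(t)$ grows at least linearly in $\underline N(t)$, and that the strategy is $\delta$-PAC.

Estimate the means from the first $i_t$ rewards of each pair. These estimates do not depend on $\delta$, and they converge almost surely. Keep a stored estimate $\bar\nu$. Overwrite it only when the current estimate has a different unique best arm, or has a gap that differs from the stored one by a factor greater than $1+\eta$.

Once all later gap estimates are within a factor $\sqrt{1+\eta}$ of the truth, at most one more overwrite occurs. So after a finite round $t_0$ that does not depend on $\delta$, the stored $\bar\nu$ is constant. It has best arm $1$, and its gaps are within a factor $1+\eta$ of the truth.

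Write $\bar\Gamma$ for the benchmark of the stored instance. Using the known sequence, compute the first round $\bar t$ with $\bar\Gamma_{\bar t}\ge(1+\eta)^3L/(1-\eta)$ and an allocation $\bar w$ attaining $\bar\Gamma_{\bar t}$. Track $(1-\eta)\bar w+\eta/K$, or the uniform allocation while nothing is stored.

For the final $\bar\nu$, (9) gives $\underline N(\bar t)=\Theta(L)$. For small $\delta$, (7) then yields
$$N_{a,x}(\bar t)\ge\big((1-\eta)\bar w_{a,x}+\eta/K\big)N_x(\bar t)-t_0-K\ge(1-\eta)\bar w_{a,x}N_x(\bar t).$$
Hence $G_{\bar t}\ge(1+\eta)L$, while the threshold is $L+O(\log L)$. By Lemma 4.1(b), $\tau\le\bar t$ for small $\delta$. Finally, $\Gamma_{\bar t}\le(1+\eta)^2\bar\Gamma_{\bar t}\le(c+o(1))L$ by (9). ∎

## Appendix C. Proofs of Results in Sections 5 and 6

Throughout this appendix, draw counts are frozen after $\tau$, and $1/0=\infty$.

### C.1 Reduction to One Stage

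**Lemma C.1.** *Fix a $\delta$-PAC strategy, an instance $\nu$, and constants $c'>c$ and $p>0$. Suppose that, for every finite prefix of contexts and all sufficiently small $\delta$, the prefix extends to some length $t$ with $\Gamma_t>c'L$ and $\mathbb P_\nu(\tau_\delta>t)\ge p$. Then the strategy is not $c$-competitive on $\nu$.*

*Proof.* Apply the hypothesis repeatedly with $\delta_i\to0$, appending every context once between stages. The resulting sequence is recurrent. The event $\{\tau_{\delta_i}>t_i\}$ depends only on the first $t_i$ rounds, and $\Gamma_t$ is nondecreasing. So $\mathbb P_\nu(\Gamma_{\tau_{\delta_i}}>c'\log(1/\delta_i))\ge p$ for all $i$. ∎

Below, $t_0$ is the length of the prefix, and $c'>c$ is chosen close to $c$.

### C.2 Proof of Theorem 5.1

*The instance.* Each point of the design lies in the same number $d$ of blocks, and each pair of points lies in $d'=d(j-1)/(g-1)$ blocks. If $K-1\le m$, identify the points with suboptimal arms and the blocks with contexts. Otherwise identify the points with contexts and the blocks with suboptimal arms.

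Let $V$ be the arm-by-context incidence matrix, with zero rows and columns for unused arms and contexts. Let $\mathcal X_a$ be the set of contexts incident to arm $a$. Take $\zeta$ uniform, $\mu_{1,x}=1$, and $\mu_{a,x}=0$ for $a\ne1$. Put $s_{a,x}=1$ on incident pairs and $s_{a,x}=\theta$ on all other pairs, including those of arm $1$.

By Lemma 3.1(b), as $\theta\to0$, $H(\mathbf 1_{\mathcal X_a})$ tends to the top eigenvalue of the submatrix of $V^\top V$ indexed by $\mathcal X_a$. For a used arm $a$, the row sum of this submatrix at $x\in\mathcal X_a$ is $(VV^\top V)_{ax}$. This counts the walks of length three between an incident point and block, so it equals $d+(j-1)d'$ under either identification. The row sums are constant, and therefore
$$H(\mathbf 1_{\mathcal X_a})\to d+(j-1)d'=\frac{jd}{\phi(g,j)} .$$
Fix $\epsilon,\theta>0$ so small that $(1-\epsilon)jd/H(\mathbf 1_{\mathcal X_a})>c'$ for every used arm $a$.

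*The first block.* After the prefix, present every context $n=\lceil(1-\epsilon)jdL\rceil$ times, ending in round $t_1$.

Say that $k_0$ arms and $m_0$ contexts are used, each used context is incident to $d_1$ arms, and each used arm is incident to $d_2$ contexts. Then $m_0d_1=k_0d_2$ and $d_1d_2=jd$. The Cauchy–Schwarz inequality within each context gives
$$\sum_{a}\sum_{x\in\mathcal X_a}\frac1{N_{a,x}(t_1)}\ge\frac{m_0d_1^2}{n+t_0}=\frac{k_0\,jd}{n+t_0}.$$
So there is a deterministic used arm $a$ for which the event
$$E=\Big\{\sum_{x\in\mathcal X_a}\frac1{N_{a,x}(t_1)}\ge\frac{jd}{n+t_0}\Big\}$$
has probability at least $1/K$.

*The second block.* Present each context outside $\mathcal X_a$ a further $J$ times, ending in round $t$. By continuity and monotonicity of $H$,
$$\lim_{J\to\infty}\Gamma_t\ge\frac{n}{H(\mathbf 1_{\mathcal X_a})}>c'L .$$
Fix $J$ with $\Gamma_t>c'L$.

The counts in the contexts of $\mathcal X_a$ do not change in this block. On $E\cap\{\tau\le t\}$, (3) therefore gives $G_\tau\le(n+t_0)/(jd)\le(1-\epsilon/2)L$ for small $\delta$. By Theorem 2.2(a), $\mathbb P_\nu(\tau>t)\ge1/K-o(1)$. Lemma C.1 applies. ∎

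### C.3 Proof of Theorem 5.3

*The instance.* Take $h\ge2$ with $(h-1)/4>c'$, and put $n^*=h^2/(h-1)$. Let $\mathcal X=\{1,2\}$, $\zeta=(\frac12,\frac12)$ and $\Delta_2=\Delta_3=1$. Put $s_{2,1}^2=h$ and $s_{1,2}=s_{3,2}=1$, and let the other three $s_{a,x}$ equal $\theta$. By (3),
$$\frac1{G(\mathbf n)}\ge\max\Big\{\frac h{n_{2,1}}+\frac1{n_{1,2}},\ \frac1{n_{1,2}}+\frac1{n_{3,2}}\Big\},\tag{10}$$
with equality in the limit $\theta\to0$ when all counts are positive.

The counts $n_{2,1}=n^*$, $n_{1,2}=h$ and $n_{3,2}=h/(h-1)$ use $n^*$ arrivals of each context, and they make both terms of (10) equal to one. Approximating them by positive counts shows that $\limsup_{\theta\to0}T^\star(\nu)\le2n^*$. Splitting context $2$ equally between arms $1$ and $3$ shows in the same way that $\limsup_{\theta\to0}H(e_2)\le4$.

Define
$$b_\epsilon=n^*+\epsilon-\Big(1+\epsilon-\frac h{n^*+\epsilon}\Big)^{-1}.$$
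As $\epsilon\to0$, we have $b_\epsilon\to h/(h-1)$. We can therefore fix $\epsilon>0$ with
$$\frac1{h-1}+\frac1{b_\epsilon}>1.\tag{11}$$
Then fix $\theta$ so small that $T^\star(\nu)<2(n^*+\epsilon)$ and $(h-1)/H(e_2)>c'$.

*An i.i.d.-optimal strategy seldom draws arm 3 in context 2.* Under i.i.d. contexts, $\Gamma_t/t\to1/T^\star$ almost surely. Theorem 2.2(a) thus gives $\tau/L\ge T^\star-o(1)$ in probability. Together with $\limsup\mathbb E[\tau]/L\le T^\star$, this implies $\tau/L\to T^\star$ in probability.

With probability tending to one, we then have $N_x(\tau)\le(n^*+\epsilon)L$ for both contexts and $G_\tau\ge L/(1+\epsilon)$. On this event, the first term of (10) forces
$$N_{1,2}(\tau)\ge\Big(1+\epsilon-\frac h{n^*+\epsilon}\Big)^{-1}L,\qquad\text{and hence}\qquad N_{3,2}(\tau)\le b_\epsilon L .$$

*The sequence.* Any fixed prefix has positive probability under i.i.d. contexts, so the last conclusion also holds conditionally on the prefix. For small $\delta$, some deterministic recurrent continuation therefore has $\mathbb P_\nu(N_{3,2}(\tau)\le b_\epsilon L)\ge1/2$.

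Cut this continuation at the round $t_1$ in which context $2$ appears for the $\lfloor(h-1)L\rfloor$-th time. The event $E=\{N_{3,2}(t_1)\le b_\epsilon L\}$ has probability at least $1/2$ and depends only on the first $t_1$ rounds. Append $J$ copies of context $1$, ending in round $t$. For small $\delta$,
$$\lim_{J\to\infty}\Gamma_t=\frac{\lfloor(h-1)L\rfloor}{H(e_2)}>c'L ,$$
so we can fix $J$ with $\Gamma_t>c'L$.

On $E\cap\{\tau\le t\}$, the second term of (10) gives $L/G_\tau\ge1/(h-1)+1/b_\epsilon$. By (11) and Theorem 2.2(a), $\mathbb P_\nu(\tau>t)\ge1/2-o(1)$. Lemma C.1 applies. ∎

### C.4 Proof of Theorem 6.2

*The instance.* The contexts are $0,1,\dots,2j$ and $\star$. Give $\star$ weight $2j+\frac12$ and every other context weight $1$. Let $\zeta$ be proportional to these weights. We measure marginalized means in these unnormalized units.

Assign distinct $j$-element sets $\mathcal X_a\subset\{1,\dots,2j\}$ to the suboptimal arms. Arm $1$ has mean $1$ at $\star$ and mean $0$ elsewhere. Arm $a\ne1$ has mean $1$ on $\{1,\dots,2j\}\setminus\mathcal X_a$ and mean $0$ elsewhere. Every gap is $j+\frac12$.

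*The sequence.* Fix $\epsilon\in(0,1)$ with $(1-\epsilon)(K-1)>c'$. After the prefix, present context $0$ for $n=\lceil(1-\epsilon)(K-1)L/\log2\rceil$ rounds. For some deterministic arm $a\ne1$, the event $E$ that $N_{a,0}\le(n+t_0)/(K-1)$ at the end of this block has probability at least $1/(K-1)$. Then present each context outside $\mathcal X_a\cup\{0\}$ a further $J$ times, ending in round $t$.

*The strategy is unlikely to stop on $E$.* Consider the alternative that changes only arm $a$, giving it mean $1-\eta$ on $\mathcal X_a$ and mean $\frac12+(j+1)\eta$ at context $0$. Arm $a$ gains $j+\frac12+\eta$ and overtakes arm $1$. On $E\cap\{\tau\le t\}$,
$$D_\tau\le t_0\log\frac1\eta+\frac{n+t_0}{K-1}\log\frac1{\frac12-(j+1)\eta}\le\Big(1-\frac\epsilon2\Big)L,$$
if $\eta$ is a small enough constant and $\delta$ is small. Only $K-1$ such alternatives can occur. Lemma 2.1 therefore gives $\mathbb P_\nu(\tau>t)\ge1/(K-1)-o(1)$, uniformly in $J$.

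*The benchmark is large.* Give all of context $0$ to arm $a$ and split the other contexts uniformly. By mixing with the uniform allocation, $\Gamma_t$ is at least the evidence of this allocation.

Consider an alternative whose cost in (1) is at most $n\log2$. By Pinsker's inequality, its means outside $\mathcal X_a\cup\{0\}$ are within $o(1)$ of the true ones as $J\to\infty$. On $\mathcal X_a\cup\{0\}$, arm $1$ already has mean $0$ and cannot be lowered. An arm $b\notin\{1,a\}$ can gain at most $|\mathcal X_a\cap\mathcal X_b|+1\le j$ there, which is less than its gap.

So for large $J$ the overtaking arm is $a$. Since it gains at most $j$ on $\mathcal X_a$, it needs $\lambda_{a,0}\ge\frac12-o(1)$. This costs at least $n\log2-o(1)$. Hence $\liminf_{J\to\infty}\Gamma_t\ge n\log2>c'L$, and Lemma C.1 applies. ∎
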